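\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\xx}{\mathbf x}\newcommand{\yy}{\mathbf y}\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}\newcommand{\pp}{\mathbf p}\newcommand{\bg}{\mathbf g}
\newcommand{\ee}{\mathbf e}\newcommand{\nn}{\mathbf n}\newcommand{\cc}{\mathbf c}
\newcommand{\rr}{\mathbf r}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\HH}{\mathbf H}\newcommand{\tH}{\tilde{\mathbf H}}
\newcommand{\bA}{\mathbf A}\newcommand{\BB}{\mathbf B}\newcommand{\DD}{\mathbf D}
\newcommand{\OO}{\mathbf O}\newcommand{\PP}{\mathbf P}\newcommand{\II}{\mathbf I}
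\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Complexity of Gradient-Norm Minimization under a Polyak--{\L}ojasiewicz Condition and Inexact Hessian Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-MR looks for a stationary point, which may be a saddle, by decreasing the norm of the gradient. We determine the dimension-free oracle complexity of this task under three assumptions: the Hessian is $M$-Lipschitz, the inequality $\|\nabla^2f\,\nabla f\|\ge\mu\|\nabla f\|$ holds on the initial sublevel set of the gradient norm, and the oracle returns exact gradients and Hessians with error at most $\varepsilon$. Let $G$ be the initial gradient norm and let $h=MG/\mu^2$ exceed an absolute constant. Halving the gradient then takes $\Theta(h+\sqrt h\,\varepsilon/\mu)$ queries, for both deterministic and randomized algorithms. Thus Hessian errors of order $\sqrt{MG}$ cost only a constant factor, and larger errors cost proportionally more. The main contribution is the lower bound. Earlier constructions for nonlinear equations do not impose a symmetric Jacobian, and we meet this constraint with a multiscale construction based on a smoothed binary search. The hard functions are not invex, and their Hessian pseudo-inverses are not uniformly bounded.
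\end{abstract}

\section{Introduction}
Consider the search for a stationary point of a smooth function $f:\R^d\to\R$ through the problem
\begin{equation}\label{eq:aux}
\min_{\xx\in\R^d}\ \tfrac12\|\nabla f(\xx)\|^2 .
\end{equation}
Unlike descent on $f$, this formulation applies when $f$ is unbounded below and the stationary point is a saddle of unknown index. It is the basis of Newton-MR \cite{RLXM} and of Hamiltonian gradient methods for min-max problems \cite{ALW}, and it is used to locate critical points of neural network losses \cite{Frye}.

In large problems, one can usually afford only an approximation $\tH$ of the Hessian $\HH$, with $\|\tH-\HH\|\le\varepsilon$. Liu and Roosta \cite{LR} analyzed Newton-MR in this setting. Their key observation is that $\tH^\dagger$ need not be bounded, provided its action on the gradient is. They obtain linear convergence when, among other conditions, $\varepsilon$ is a fraction of the smallest non-zero singular value of $\HH$. They also caution that their complexity estimates are pessimistic. Later variants \cite{LR2,LimR} use $f$ as the merit function and so address minimization. For \eqref{eq:aux}, two questions remain. How accurate must the Hessian be? For a given accuracy, how fast can any method converge?

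We answer both when $\HH$ is $M$-Lipschitz and \eqref{eq:aux} satisfies the Polyak--{\L}ojasiewicz (PL) inequality $\|\HH\nabla f\|\ge\mu\|\nabla f\|$ on its initial sublevel set. Put
\[
G=\|\nabla f(\xx_0)\|,\qquad h=MG/\mu^2 .
\]
For $h$ above an absolute constant and $\tau\le G/2$, the worst-case number of queries needed to reach $\|\nabla f\|\le\tau$ in unrestricted dimension is
\begin{equation}\label{eq:main}
\Theta\Big(h+\frac\varepsilon\mu\sqrt h+\Big(1+\frac\varepsilon\mu\Big)\log\frac G\tau\Big),
\end{equation}
provided $\varepsilon\ge4\mu$ or $\log(G/\tau)\le h$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The proviso excludes only the regime in which a nearly exact Hessian is available and the final local phase dominates. With exact Hessians, the lower bound $\Omega(h)$ persists under directional bounds of the kind used in \cite{LR} (Corollary~\ref{cor:newton}). The same construction gives the optimal complexity of halving the gradient at every higher order of smoothness, with exact derivatives (Corollary~\ref{cor:order}).

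For general nonlinear systems with exact Jacobians, $\mathcal O(h)$ bounds are known for modified Gauss--Newton \cite{Nes} and damped Newton methods \cite{PT}. Matching lower bounds were recently obtained by Shi and Wang \cite{SW} for feasibility problems, and by Yudin and Gasnikov \cite{YG} for Gauss--Newton-type methods on systems of full row rank. There are also lower bounds for minimizing non-convex \cite{CDHS} and PL \cite{YFL} functions. None of these results requires the objective to be the norm of a gradient.

That requirement is a real constraint. If $f(t,\uu)$ has an $M$-Lipschitz Hessian, then for every $r>0$,
\begin{equation}\label{eq:obstacle}
\Big|\partial_tf(0,\uu)-\frac{f(r,\uu)-f(-r,\uu)}{2r}\Big|\le\frac{Mr^2}6 ,
\end{equation}
and the difference quotient has an $(M/r)$-Lipschitz Hessian in $\uu$. So a component of a gradient field is, at every scale, uniformly close to a function with one more bounded derivative. To see the effect, take $M=\mu=1$ and try $f=t\Phi(\uu)+t^3$, where $\Phi$ is a standard hard chain of $h/\ell$ links of length $\ell$. Since $|t|$ ranges up to $\sqrt h$, smoothness forces $\ell\gtrsim h^{1/4}$, and only about $h^{3/4}$ links fit. We instead build a chain as a sum of layers in which the rough layers have small amplitude, and we switch each layer off at its own value of $|t|$.

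Our lower bound $\Omega(h+\sqrt h\,\varepsilon/\mu)$ is not claimed for invex functions, or for functions whose exact Hessians have uniformly bounded pseudo-inverses. The upper bound is assembled from known ingredients.

We finish this section with notation and assumptions. Section~\ref{sec:hard} constructs the hard functions. Section~\ref{sec:complexity} gives the algorithm, proves the complexity bounds, and compares them with earlier guarantees. Section~\ref{sec:conclusions} concludes.

\subsection{Notation}
Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm or the norm it induces on matrices and higher derivatives. We write $\bg=\nabla f$, $\HH=\nabla^2f$, $\bg_k=\bg(\xx_k)$ and $\|\vv\|_{\bA}^2=\ip{\vv,\bA\vv}$. The Moore--Penrose inverse is $\bA^\dagger$. The letter $C$ denotes absolute constants that may change between occurrences, and $C_k$ may also depend on $k$. The norm of a symmetric multilinear form is attained on the diagonal, so derivatives may be bounded along lines.

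\subsection{Assumptions on the Objective Function}
Let $\mathcal X_0=\{\xx:\|\bg(\xx)\|\le G\}$.

\begin{assumption}[Smoothness]\label{as:lip}
The function $f$ is twice differentiable, and $\|\HH(\xx)-\HH(\xx')\|\le M\|\xx-\xx'\|$ on $\R^d$.
\end{assumption}

\begin{assumption}[PL Inequality for the Gradient Norm]\label{as:pl}
For some $\mu>0$, we have $\|\HH\bg\|\ge\mu\|\bg\|$ on $\mathcal X_0$.
\end{assumption}

In \cite{LR}, it is assumed that $\|\HH^\dagger\|\le1/\gamma$ and $\|\HH\HH^\dagger\bg\|^2\ge\nu\|\bg\|^2$. These imply Assumption~\ref{as:pl} with $\mu=\gamma\sqrt\nu$. The local analysis there uses Assumption~\ref{as:lip}, while the global analysis assumes instead that $\HH\bg$ is Lipschitz. The two regularity assumptions enter the convergence proofs of \cite[Section 3.2]{LR} by providing a short step with a small residual. For exact Hessians, this property reads as follows.

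\begin{condition}[Short Inexact Newton Steps]\label{cond:newton}
For some $\theta\in(0,1)$ and $\gamma>0$, at every $\xx\in\mathcal X_0$ there is a $\pp$ with
\[
\|\HH\pp+\bg\|\le\sqrt\theta\,\|\bg\|,\qquad\|\pp\|\le\|\bg\|/\gamma .
\]
\end{condition}

Such a step satisfies $\ip{\HH\bg,\pp}\le-(1-\sqrt\theta)\|\bg\|^2$. Hence, at any point where it exists,
\begin{equation}\label{eq:NtoPL}
\|\HH\bg\|\ge(1-\sqrt\theta)\gamma\|\bg\|.
\end{equation}

A \emph{query} at $\xx$ returns $f(\xx)$, $\bg(\xx)$ and a symmetric $\tH(\xx)$ with $\|\tH(\xx)-\HH(\xx)\|\le\varepsilon$. Algorithms know $M,\mu,G,\varepsilon,\tau$, work in exact arithmetic, and may query and output any points. Let $\mathcal N$ be the least $n$ with the following property. In every dimension, some randomized algorithm makes at most $n$ queries and outputs a point with $\|\bg\|\le\tau$ with probability at least $1/2$, for every $f$ satisfying Assumptions~\ref{as:lip} and~\ref{as:pl} and every such oracle.

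\section{Inexact Hessian and Hard Gradient Fields}\label{sec:hard}

\subsection{Chains and Random Rotations}
We use functions that disclose one coordinate per query, following Nemirovsky \cite{Nem} and Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Ours contain a quadratic term that the inexact Hessian omits. To hide this term from randomized algorithms, we repeat it on many idle coordinates. The argument is related to the block Krylov reduction of Chewi et al.\ \cite{Chewi}.

Let $\xx$ consist of an optional scalar $t$ and finitely many vectors in $\R^N$, called \emph{slices}, which are grouped into \emph{blocks}. Mark $n$ entries of the slices as $z_1,\dots,z_n$, and let $\mathcal Z_k$ be the span of the first $k$ corresponding unit vectors. This layout stays fixed as $N$ grows.

\begin{definition}[Chain]\label{def:chain}
A function $f(\xx)=F(\xx)+\frac12\ip{\xx,\bA\xx}$, given for all large $N$, is a \emph{$(\tau,\varepsilon)$-chain of length $n$} if the following hold.
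\begin{itemize}
\item[(a)] The matrix $\bA$ is symmetric, does not involve $t$, and satisfies $\|\bA\|\le\varepsilon$ and $\bA\mathcal Z_k\subseteq\mathcal Z_{k+1}$ for $k<n$. Each slice of $\bA\xx$ is a linear combination of the slices of $\xx$.
\item[(b)] There is an $\eta>0$, independent of $N$, with the following property. Suppose $0\le k<n$, and each $|z_i|$ with $i>k$ is at most $\eta$ times the norm of its slice. Then $\|\bg(\xx)\|>\tau$, and near $\xx$ the function $F$ depends only on $t$, the norms of the blocks, and $z_1,\dots,z_{k+1}$.
\end{itemize}
\end{definition}

\begin{lemma}[Hardness of Chains]\label{lem:chain}
Let $f$ be a $(\tau,\varepsilon)$-chain of length $n$, and let $N$ be large. For every randomized algorithm making fewer than $n$ queries, there are an orthogonal $\OO$ and an oracle for $f(\OO\,\cdot)$ on which the algorithm attains $\|\bg\|\le\tau$ with probability less than $1/2$. If $\bA=\mathbf0$, this holds even when queries return all derivatives.
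\end{lemma}

\begin{proof}
Let $\OO$ fix $t$ and act on the blocks by independent uniformly distributed orthogonal matrices. The inexact Hessian is the Hessian of $F(\OO\,\cdot)$. Fix the algorithm's random seed, and count its output as a last query.

We sample $\OO$ gradually. In each block we keep a subspace, initially zero, on which $\OO^\top$ has been revealed. Let $\mathcal K$ be the sum of these subspaces. Conditionally on the revealed data, $\OO$ is uniform among the block-orthogonal matrices consistent with it. Given a query, its component outside $\OO^\top\mathcal K$ in each block is therefore mapped to a uniform direction in the orthogonal complement of $\mathcal K$ in that block. Generate this direction by projecting a fresh standard Gaussian vector, and add it to $\mathcal K$. This determines the rotated query $\xx$. At query $k+1$, we next add to $\mathcal K$ the $(k+1)$-st marked unit vector and the block components of $\bA\xx$, and reveal $\OO^\top$ on them. If $\xx$ satisfies the hypothesis of (b) for this $k$, the revealed data determine the oracle's answer, and conditional uniformity persists. Otherwise, stop.

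Draw the Gaussian vectors for all $n$ queries in advance. Let $\mathcal G\subseteq\R^N$ be the span of all their slices, and let $\mathcal S$ be the space of vectors whose slices all lie in $\mathcal G$. Block projections preserve $\mathcal S$ and $\mathcal Z_k$, and $\bA\mathcal S\subseteq\mathcal S$. By induction, the $(k+1)$-st rotated query, without $t$, lies in $\mathcal Z_k+\mathcal S$.

Let $\boldsymbol\Pi$ project $\R^N$ onto the positions that are marked in some slice. The law of $\mathcal G$ is rotation invariant, and both $\dim\mathcal G$ and the rank of $\boldsymbol\Pi$ are bounded independently of $N$. We may assume $\eta\le1$. With probability tending to one as $N\to\infty$, we have $\|\boldsymbol\Pi\vv\|\le\eta\|\vv\|/2$ for all $\vv\in\mathcal G$. A slice of a vector in $\mathcal Z_k+\mathcal S$ has the form $\vv'+\vv$, where $\vv'$ comes from $\mathcal Z_k$ and $\vv\in\mathcal G$. On the above event, its norm is at least $\|(\II-\boldsymbol\Pi)\vv\|\ge\|\vv\|/2$, and its marked entries with index above $k$ are at most $\eta\|\vv\|/2$ in magnitude. So the process never stops early, and the output has $\|\bg\|>\tau$. Averaging over the seed and then fixing $\OO$ proves the claim.
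\end{proof}

\subsection{A Chain with Small Rough Layers}
The construction has a large constant $K$, a constant $\Lambda$ that is large in terms of $K$, and an integer $J$ that is large in terms of both. Constants $C$ do not depend on $K,\Lambda,J,N,\varepsilon$. Put
\[
T=2^J,\qquad\ell_j=2^{2j/3},\qquad m=\big\lfloor\varepsilon/(4K\sqrt T)\big\rfloor .
\]

\paragraph{Variables and connectors.}
Let $\xx=(t,\uu,\yy)$, where $\uu$ has blocks $\uu_0,\dots,\uu_J$. For $j<J$, the block $\uu_j$ has $m+1$ slices, and $\uu_J$ has one. The block $\yy$ has $m$ slices for each $j<J$.

For $m\ge1$, let $\nn=(1,m^{-1/2},\dots,m^{-1/2},1)\in\R^{m+1}$, indexed from $0$, and define
\[
(\DD_0\bxi)_i=m^{-1/2}\big(\xi_i/n_i-\xi_{i-1}/n_{i-1}\big),\qquad i=1,\dots,m.
\]
Then $\|\DD_0\|\le2$, the kernel of $\DD_0$ is spanned by $\nn$, and $\|\nn\|^2\le3$. Telescoping gives $|\xi_i/n_i-\xi_0|\le m\|\DD_0\bxi\|$, so $\|\bxi-\xi_0\nn\|\le2m\|\DD_0\bxi\|$. Let $\DD$ apply $\frac\varepsilon2\DD_0\otimes\II_N$ to each $\uu_j$ with $j<J$, and ignore $\uu_J$. It follows that
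\begin{equation}\label{eq:D}
\DD\text{ has full row rank, and its non-zero singular values lie in }[K\sqrt T,\varepsilon].
\end{equation}
If $m=0$, then $\yy$ and all terms involving $\DD$ are absent. Inserting linear chains between nonlinear links is a device from min-max lower bounds \cite{LTZJ}.

\paragraph{The tree.}
Take a complete binary tree with root $o$ at height $J$ and leaves at height $0$. Give each node its own position in $\{1,\dots,N\}$. For a node $v$ of height $j$, let $\bxi^v$ list the entries at that position in the slices of $\uu_j$. Let $a_v$ and $b_v$ be the first and last entries of $\bxi^v/\ell_j$. They coincide if the block has one slice. We write $w$ for the single entry of $\bxi^o$, and $\ee$ for the corresponding unit vector.

Fix a $C^\infty$ convex function $\phi$ with $\phi(s)=0$ for $s\le1$ and $\phi(s)=s-2$ for $s\ge3$. Let $\alpha(s)=\phi'(s-3)$, so that $\alpha=0$ on $(-\infty,4]$ and $\alpha=1$ on $[6,\infty)$. Fix $C^\infty$ non-decreasing functions $\beta,\psi:\R\to[0,8]$ with compactly supported derivatives such that
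\[
\beta'=1\text{ on }[-2,4],\qquad\psi=0\text{ on }(-\infty,1],\qquad\psi'=1\text{ on }[3,6].
\]
Set $S_0=8$ and $S_j=2S_{j-1}+24\ell_j$. Since $\sum_j2^{-j}\ell_j<\infty$, we have $S_j\le C2^j$. For a node $v$ of height $j$ with left child $v'$ and right child $v''$, define
\begin{equation}\label{eq:V}
\begin{aligned}
U_v&=V_{v'}+\alpha(b_{v'})V_{v''}+\ell_j\alpha(b_{v''})\beta(a_v),\\
V_v&=(1-\alpha(b_v))U_v+\alpha(b_v)S_j+\ell_j\psi(b_v).
\end{aligned}
\end{equation}
At a leaf, take $U_v=\beta(a_v)$. By induction, $0\le U_v\le S_j$ and $0\le V_v\le S_j+8\ell_j$. Put
\[
V=V_o,\qquad Q=\sum_{j=0}^J\frac{\|\uu_j\|^2}{60\,\ell_j},
\]
and fix an absolute constant $c_0$ with $V\le(c_0-2)T$.

One can think of a node as finished when $b_v\ge6$. The recursion is then a smoothed binary search for a node to work on. Once a node is finished, its whole subtree is replaced by the constant $S_j$. This keeps the fine-scale contributions from adding up.

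To make this precise, define weights by
\[
\Omega_o=1,\qquad\Omega_{v'}=\Omega_v(1-\alpha(b_v)),\qquad\Omega_{v''}=\Omega_v(1-\alpha(b_v))\alpha(b_{v'}).
\]
Unrolling \eqref{eq:V} gives $V=\sum_{j=0}^J\Psi_j$, where
\[
\Psi_j=\sum_{v\text{ of height }j}\Omega_v\Big[\alpha(b_v)S_j+\ell_j\psi(b_v)+\ell_j(1-\alpha(b_v))\alpha(b_{v''})\beta(a_v)\Big]\ge0 .
\]
The factor $\alpha(b_{v''})$ is omitted at leaves.

\begin{lemma}[Size of the Layers]\label{lem:layers}
For all $k\ge0$, we have $\|\nabla^k\Psi_j\|\le C_k2^j\ell_j^{-k}$.
\end{lemma}

\begin{proof}
Fix $j$, $k$, a point and a unit direction. For a function $P$, let $[P]=\sum_{l=0}^k\ell_j^l|P^{(l)}|/l!$, with derivatives taken at this point in this direction. The Leibniz rule gives $[P_1P_2]\le[P_1][P_2]$. If $v$ has height $i\ge j$, then
\[
[\alpha(b_v)]\le\alpha(b_v)+C_k\ell_j/\ell_i,\qquad[1-\alpha(b_v)]\le1-\alpha(b_v)+C_k\ell_j/\ell_i .
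\]
Let $W_v=\Omega_v(1-\alpha(b_v))$. We have $W_{v'}=W_v(1-\alpha(b_{v'}))$ and $W_{v''}=W_v\alpha(b_{v'})(1-\alpha(b_{v''}))$. Hence, for children of height $i\ge j$,
\[
[W_{v'}]+[W_{v''}]\le(1+C_k\ell_j/\ell_i)[W_v].
\]
Since $\sum_{i\ge j}\ell_j/\ell_i\le C$, the sum of $[W_v]$ over the nodes of any one height $i\ge j$ is at most $C_k$. So the sum of $[\Omega_v]$ over height $j$ is at most $C_k$. Each expression $P$ multiplying $\Omega_v$ in $\Psi_j$ has $[P]\le C_k2^j$, because $\ell_j/\ell_{j-1}$ is constant. Thus $[\Psi_j]\le C_k2^j$.
\end{proof}

The next lemma shows that the chain has no approximate critical point before the root is reached.

\begin{lemma}[Slope of the Chain]\label{lem:slope}
If $b_o\le3$, $\pi\ge0$ and $0<q\le KT$, then the vector
\[
\rr=\nabla Q-\nabla V-\pi\ee+\DD^\top\DD\uu/q
\]
has norm at least $1/60$.
\end{lemma}

\begin{proof}
Descend from the root as follows. At a node $v$, stop if $b_v>3$ or if $v$ is a leaf. Otherwise, move to $v'$ if $b_{v'}<6$; failing that, move to $v''$ if $b_{v''}<6$; failing that, stop. Every visited node has $\Omega_v=1$ and $b_v<6$. Let $v$ be the last one, and let $j$ be its height.

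Regard $a_v$ and $b_v$ as separate arguments of $V$. We have $\partial V/\partial a_v\ge0$ and
\[
\partial V/\partial b_v\ge\alpha'(b_v)(S_j-U_v)+\ell_j\psi'(b_v)\ge\ell_j\psi'(b_v),
\]
because outside $V_v$ the variable $b_v$ occurs only in a factor $\alpha(b_v)$ with a non-negative coefficient. Both partial derivatives are at most $C2^j$. If $b_v>3$, then $\psi'(b_v)=1$. If $b_v\le3$, then $v$ is a leaf or $b_{v''}\ge6$, so $\partial V/\partial a_v=\ell_j\beta'(a_v)$.

Suppose $\|\rr\|<1/60$, and let $\rr^v$ be the part of $\rr$ in the coordinates of $\bxi^v$. Write $\bxi^v=\ell_js\,\nn+\bxi_\perp$ with $\bxi_\perp\perp\nn$. If the block has one slice, take $\nn=(1)$ and $\bxi_\perp=\mathbf0$. Otherwise $v\ne o$, and projecting $\rr^v$ onto $\nn^\perp$ gives, by \eqref{eq:D},
\[
K\|\bxi_\perp\|\le C2^j/\ell_j+1\le C\ell_j .
\]
For large $K$, therefore, $a_v$ and $b_v$ lie within $1/2$ of $s$. In particular, $s\le13/2$. The connector term is orthogonal to $\nn$, so
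\[
\ip{\rr^v,\nn}\le\frac{s\|\nn\|^2}{30}-\frac1{\ell_j}\Big(\frac{\partial V}{\partial a_v}+\frac{\partial V}{\partial b_v}\Big).
\]
If $s\le-1$, this is at most $-1/30$. If $s>-1$, then either $b_v>3$, or $b_v\le3$ and $a_v\in[-2,4]$. In both cases it is at most $39/60-1$. Hence $\|\rr\|\ge1/(30\sqrt3)>1/60$, a contradiction.
\end{proof}

\subsection{From the Chain to a Gradient Field}
We now arrange that $\partial_tf$ equals $KT+Q-V$ at $t=0$ in the region of interest. Let $\omega(s)=s-\phi(s-c_0)$. It is non-decreasing, equals $s$ for $s\le c_0+1$, and is constant for $s\ge c_0+3$. Define
\[
\Phi_j=-\omega'(Q/T)\Psi_j\quad(j<J),\qquad\Phi_J=T\omega(Q/T)-\omega'(Q/T)\Psi_J .
\]
Let $r_j=2^{j/2}$ and $\rho_j(t)=t-r_j\phi(t/r_j)+r_j\phi(-t/r_j)$. The function $\rho_j$ is odd, equals $t$ on $[-r_j,r_j]$, is constant on each side of $[-3r_j,3r_j]$, and has $0\le\rho_j'\le1$. Let $\Gamma$ be the odd function with $\Gamma'(0)=0$ and $\Gamma''=K\Lambda^2\rho_J$. Finally, set
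\[
\sigma=\sqrt{T/\Lambda^2+t^2},\qquad\varsigma=\sqrt{\sigma^2+\|\uu\|^2/T^2},\qquad E=\Lambda\sqrt T\,t\,\sigma\,\phi\Big(\frac{w-\varsigma}\sigma\Big).
\]
The hard function, with $\xx_0=\mathbf0$, is
\begin{equation}\label{eq:f}
f=F+\ip{\yy,\DD\uu},\qquad F=KTt+\Gamma(t)+F_0-E,\qquad F_0=\sum_{j=0}^J\rho_j(t)\Phi_j(\uu).
\end{equation}
The sum $F_0$ removes each layer at the scale suggested by \eqref{eq:obstacle}, as in a Whitney extension. The term $\Gamma$ makes the gradient grow with $|t|$. The term $E$ brings the gradient to zero once the root coordinate has been found.

\begin{proposition}[Properties of the Hard Function]\label{prop:hard}
Fix $\theta\in(0,1/4]$. There are positive constants $K,\Lambda,\mu_0,\gamma_0,J_0$, depending only on $\theta$, such that the following hold for all $J\ge J_0$ and $\varepsilon\ge0$.
\begin{itemize}
\item[(i)] $\|\nabla^kf\|\le C_kK\Lambda^2$ for $k\ge3$, and $\|\HH\|\le CK\Lambda^2\sqrt T+\varepsilon$.
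\item[(ii)] $KT/2\le G\le KT$, and $f$ is a $(G/2,\varepsilon)$-chain of length at least $T(2m+1)$.
\item[(iii)] Assumption~\ref{as:pl} holds with $\mu=\mu_0$.
\item[(iv)] If $m=0$, Condition~\ref{cond:newton} holds with $\theta$ and $\gamma=\gamma_0$.
\end{itemize}
\end{proposition}

\begin{proof}
We assume throughout that $K\ge8c_0$ and $1\le\Lambda\le\sqrt T$.

\emph{Step 1: smoothness.} We have $\|\nabla Q\|^2\le Q$ and $\|\nabla^2Q\|\le1$. So the $k$-th derivatives of $\omega(Q/T)$ and $\omega'(Q/T)$ are at most $C_kT^{-k/2}$. By Lemma~\ref{lem:layers},
\[
\|\nabla^k\Phi_j\|\le C_k\delta_j^kr_j^{2-k},\qquad\delta_j=2^{-j/6}+2^{-(J-j)/2},\qquad\sum_j\delta_j\le C.
\]
A derivative of $\rho_j\Phi_j$ of order $i$ in $t$ and $k$ in $\uu$ is thus at most $C_{i+k}\delta_j^kr_j^{3-i-k}$. For $i+k\ge3$ and $k\ge1$, these bounds have a bounded sum over $j$. For $k=0$ and $i\ge3$, only the at most four indices with $r_j\le|t|\le3r_j$ contribute. For $i+k=2$, the sum is at most $C\sqrt T$. Hence
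\begin{equation}\label{eq:F0}
\|\nabla^2F_0\|\le C\sqrt T,\qquad\|\nabla^kF_0\|\le C_k\quad(k\ge3).
\end{equation}
The function $(s,\sigma)\mapsto\sigma\phi(s/\sigma)$ is homogeneous of degree one, and it is linear on each side of the sector $\sigma\le s\le3\sigma$. For $k\ge1$, its $k$-th derivatives are therefore at most $C_k\sigma^{1-k}$, as are those of $\sigma$ and $\varsigma$. Since $|t|\le\sigma$, we obtain $\|\nabla^kE\|\le C_k\Lambda\sqrt T\sigma^{2-k}$ for $k\ge2$. For $k\ge3$ this is at most $C_k\Lambda^2$, because $\sigma\ge\sqrt T/\Lambda\ge1$. With the definition of $\Gamma$ and \eqref{eq:D}, this proves (i).

Write
\[
\bg=\begin{bmatrix}g_t\\\bg_u\\\bg_y\end{bmatrix}=\begin{bmatrix}\partial_tF\\\nabla_\uu F+\DD^\top\yy\\\DD\uu\end{bmatrix},\qquad
\HH=\begin{bmatrix}F_{tt}&\cc^\top&\mathbf0\\\cc&\BB&\DD^\top\\\mathbf0&\DD&\mathbf0\end{bmatrix}.
\]
The function $F_0-E$ is odd in $t$, so its second derivative in $t$ and its Hessian in $\uu$ vanish at $t=0$. Consequently,
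\begin{equation}\label{eq:odd}
|F_{tt}-\Gamma''(t)|\le C\Lambda^2|t|,\qquad\|\BB\|\le C\Lambda^2|t|.
\end{equation}

\emph{Step 2: the gradient before the exit.} Call $\{w-\varsigma\le3\sigma\}$ the \emph{search region}, and its complement the \emph{exit region}. Convexity gives $\phi(s)-s\phi'(s)\le0$, so $\sigma\phi((w-\varsigma)/\sigma)$ is non-increasing in $|t|$. In the search region it is at most $\sigma$. There, we have
\[
\partial_tE\le\Lambda\sqrt T\sigma\le T+\Lambda\sqrt T|t|\le2T+\Gamma'(t)/2 .
\]
The last step uses $\Gamma'(t)\ge\frac12K\Lambda^2|t|\min\{|t|,\sqrt T\}$. Since $\Psi_j\ge0$ and $V\le(c_0-2)T$, the search region satisfies
\begin{equation}\label{eq:gt}
g_t\ge(K-c_0)T+\Gamma'(t)/2+\rho_J'(t)\,T\omega(Q/T).
\end{equation}
At the origin, $\bg=(KT-V(\mathbf0),\mathbf0,\mathbf0)$. This gives the bounds on $G$, and shows that $g_t>G/2$ in the search region.

\emph{Step 3: the chain property.} List the nodes in post-order: left subtree, right subtree, then the node itself. For each node in turn, mark the entries of $\bxi^v$ in order. Between consecutive entries, mark the entry of $\yy$ that couples them in $\ip{\yy,\DD\uu}$. The last marked entry is $w$, the length is at least $T(2m+1)$, and Definition~\ref{def:chain}(a) holds.

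Assume the hypothesis of (b), with $\eta\le1/T$. Then $w\le\|\uu\|/T\le\varsigma$. So $E$ vanishes nearby, and $\|\bg\|>G/2$ by Step 2. If $Q>(c_0+3)T$, then near $\xx$ the function $F$ depends only on $t$. Otherwise $\|\uu\|^2\le CT\ell_J$, and for small $\eta$ all marked entries of $\uu$ with index above $k$ have magnitude less than one. The corresponding factors $\alpha(b_v)$ and $\psi(b_v)$ then vanish nearby.

Except at the first leaf, the term $\beta(a_v)$ is multiplied by $\alpha(b_{\bar v})$, where $\bar v$ is the predecessor of $v$ in the list. For an internal node, $\bar v=v''$. For a leaf, this factor occurs in $\Omega_v$. Hence a local dependence on $a_v$ requires that $b_{\bar v}$ have index at most $k$, in which case $a_v$ has index at most $k+1$. This proves (ii).

\emph{Step 4: the PL inequality in the search region.} Let $\xx\in\mathcal X_0$ lie in the search region. From \eqref{eq:gt} and $\|\bg\|\le KT$, we get $\Gamma'(t)\le2c_0T$, hence $|t|\le\sqrt T$, and then $Q\le c_0T$. We also get
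\begin{equation}\label{eq:angle}
\|\bg_u\|^2+\|\bg_y\|^2\le2c_0KT^2\le(8c_0/K)\,g_t^2\le g_t^2 .
\end{equation}
Since $|t|\le\sqrt T$, \eqref{eq:odd} gives $|F_{tt}|\ge(K-C)\Lambda^2|t|$.

Suppose $\|\HH\bg\|<\mu_0\|\bg\|$, where $\mu_0\le1/2$. The form of $\HH$ gives the identity
\[
\ip{\HH\bg,(g_t,-\bg_u,\bg_y)}=F_{tt}g_t^2-\ip{\bg_u,\BB\bg_u}.
\]
By \eqref{eq:odd} and \eqref{eq:angle}, it implies $(K-C)\Lambda^2|t|\le2\mu_0$. For large $K$, we thus have $\Lambda^2|t|\le\mu_0$ and $\|\BB\|\le C\mu_0$. Dividing the middle block of $\HH\bg$ by $g_t$ yields
\[
\|\cc+\DD^\top\DD\uu/g_t\|\le C\mu_0 .
\]
The bound on the third derivative of $F_0-E$ shows that $\cc$ is within $C\Lambda^2|t|\le C\mu_0$ of its value at $(0,\uu)$. As $Q\le c_0T$, that value is
\[
\nabla Q-\nabla V-\pi(\ee-\nabla_\uu\varsigma),\qquad0\le\pi\le\Lambda\sqrt T,\qquad\|\nabla_\uu\varsigma\|\le1/T.
\]
Moreover, $w\le4\sigma+\|\uu\|/T\le C\sqrt T\le\ell_J$ for large $J$, so $b_o\le1$. Lemma~\ref{lem:slope} with $q=g_t$ now gives $1/60\le C\mu_0+\Lambda/\sqrt T$. This is false for a small absolute $\mu_0$ and large $J$.

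\emph{Step 5: a Newton step in the exit region.} Here $E=\Lambda\sqrt T\,t(w-\varsigma-2\sigma)$. Direct differentiation gives $\|\nabla_\uu\varsigma\|\le1/T$, $\|t\,\partial_t\nabla_\uu\varsigma\|\le1/T$ and $\|\nabla_\uu^2\varsigma\|\le1/T^2$. With \eqref{eq:F0} and $F_0(0,\cdot)=0$, we obtain
\begin{equation}\label{eq:exit}
\|\nabla_\uu F+\Lambda\sqrt T\,t\,\ee\|\le C\sqrt T|t|,\qquad\|\cc+\Lambda\sqrt T\ee\|\le C\sqrt T,\qquad\|\BB\|\le C|t|.
\end{equation}
Let $\xx\in\mathcal X_0$ and let $\Lambda$ be large. Since $\DD\ee=\mathbf0$, the $\ee$-component of $\bg_u$ shows that $\|\bg\|\ge\Lambda\sqrt T|t|/2$. Hence $|tF_{tt}|\le CK\Lambda^2t^2\le CK^2\|\bg\|$. Take
\[
\pp=(-t,\pp_u,-\yy),\qquad\pp_u=\zeta\ee-\DD^\dagger\DD\uu,
\]
with $\zeta$ chosen so that the first component of $\HH\pp+\bg$ vanishes. This is possible because $|\ip{\cc,\ee}|\ge\Lambda\sqrt T/2$. By \eqref{eq:D} and \eqref{eq:exit},
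\[
\|\DD^\dagger\DD\uu\|\le\frac{\|\bg\|}{\sqrt T},\qquad\|\yy\|\le\frac{\|\bg\|+\|\nabla_\uu F\|}{\sqrt T}\le\frac{5\|\bg\|}{\sqrt T},\qquad|\zeta|\le\frac{CK^2\|\bg\|}{\sqrt T}.
\]
So $\|\pp_u\|\le CK^3\sqrt T$, and $\|\pp\|\le\|\bg\|$ for large $J$. The last block of $\HH\pp+\bg$ vanishes as well, and the middle block satisfies
\[
\|\nabla_\uu F-t\cc+\BB\pp_u\|\le CK^3\sqrt T|t|\le CK^3\|\bg\|/\Lambda\le\sqrt\theta\,\|\bg\|
\]
for large $\Lambda$. By \eqref{eq:NtoPL}, $\|\HH\bg\|\ge\|\bg\|/2$. This completes (iii), and proves (iv) in the exit region.

\emph{Step 6: a Newton step in the search region.} Let $m=0$, and let $\xx$ be as at the start of Step 4. There $\|\BB\|\le C|F_{tt}|/K$, so $\mu_0\le\|\HH\|\le2|F_{tt}|+\|\cc\|$. Take
\[
\pp=\begin{cases}(-g_t/F_{tt},\mathbf0)&\text{if }|F_{tt}|\ge\sqrt K\|\cc\|,\\(0,-g_t\cc/\|\cc\|^2)&\text{otherwise.}\end{cases}
\]
In both cases $\|\pp\|\le3\sqrt K\|\bg\|/\mu_0$, and the first component of $\HH\pp+\bg$ vanishes. By \eqref{eq:angle}, the rest has norm at most $\|\bg_u\|+Cg_t/\sqrt K\le C\|\bg\|/\sqrt K$. For large $K$, this proves (iv) with $\gamma_0=\mu_0/(3\sqrt K)$. No requirement on $K$ involved $\Lambda$ or $J$, so the constants can be chosen in the stated order.
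\end{proof}

\section{Complexity with Hessian Approximations}\label{sec:complexity}

\subsection{A Regularized Newton-MR Algorithm}
Newton-MR obtains its direction from the least-squares problem $\min_\pp\|\bg_k+\HH_k\pp\|$. We use the Levenberg--Marquardt regularization
\begin{equation}\label{eq:model}
\mathcal M_k(\pp)=\|\bg_k+\HH_k\pp\|^2+\lambda_k^2\|\pp\|^2,\qquad\lambda_k^2=M\|\bg_k\|+\mu^2 .
\end{equation}
For models of this type and their solution by accelerated inner iterations, see \cite{Nes,MOT}. The inexact Hessian serves only as a preconditioner. Products with $\HH_k$ are replaced by gradient differences, which satisfy
\begin{equation}\label{eq:fd}
\big\|(\bg(\xx_k+\delta\vv)-\bg_k)/\delta-\HH_k\vv\big\|\le M\delta\|\vv\|^2/2 .
\end{equation}

\begin{algorithm}[h]
\caption{Regularized Newton-MR Preconditioned by an Inexact Hessian}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$ while $\|\bg_k\|>\tau$}
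\STATE Set $\PP_k=2\big(\tH_k^2+(\varepsilon^2+\lambda_k^2)\II\big)$ and $\chi_k=4+6\varepsilon^2/\lambda_k^2$.
\STATE Starting from zero, apply $\lceil2\sqrt{\chi_k}\rceil$ Chebyshev iterations for the interval $[1/\chi_k,1]$, preconditioned by $\PP_k$, to $(\HH_k^2+\lambda_k^2\II)\pp=-\HH_k\bg_k$. Form the products by \eqref{eq:fd}, with $\delta$ so small that the result $\pp_k$ changes by at most $\mu\|\bg_k\|/(8\lambda_k)$ in the $\PP_k$-norm.
\STATE Set $\xx_{k+1}=\xx_k+\pp_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A suitable $\delta$ can be computed without queries. The Chebyshev iteration is a fixed finite linear recurrence, and $\|\HH_k\|\le\|\tH_k\|+\varepsilon$ is known, so \eqref{eq:fd} gives an explicit error bound that tends to zero with $\delta$.

\subsection{Complexity Analysis}
\subsubsection{Upper Bound}
No bound on $\|\HH\|$ is assumed, so we use Assumption~\ref{as:pl} through the following standard consequence.

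\begin{lemma}[Decrease Within a Ball]\label{lem:ball}
Under Assumptions~\ref{as:lip} and~\ref{as:pl}, let $\xx\in\mathcal X_0$ and $0<r\le\|\bg(\xx)\|/\mu$. There is an $\xx'$ with $\|\xx'-\xx\|\le r$ and $\|\bg(\xx')\|\le\|\bg(\xx)\|-\mu r$.
\end{lemma}

\begin{proof}
For $0<\mu'<\mu$, minimize $\|\bg(\xx')\|+\mu'\|\xx'-\xx\|$ over the ball. The minimizer lies in $\mathcal X_0$. If it were interior with $\bg(\xx')\ne\mathbf0$, a move along $-\HH\bg$ would decrease the first term at rate at least $\mu$ and increase the second at rate at most $\mu'$. So either $\bg(\xx')=\mathbf0$ or $\|\xx'-\xx\|=r$. In both cases $\|\bg(\xx')\|\le\|\bg(\xx)\|-\mu'r$. Let $\mu'\uparrow\mu$ and use compactness.
\end{proof}

\begin{theorem}[Algorithm~\ref{alg} With Any Hessian Error]\label{thm:upper}
Under Assumptions~\ref{as:lip} and~\ref{as:pl}, for all $\varepsilon\ge0$ and $0<\tau\le G/2$, the iterates satisfy
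\[
\|\bg_{k+1}\|\le\Big(1-\frac{\mu^2}{8\lambda_k^2}\Big)\|\bg_k\|,
\]
and the total number of queries is
\[
\mathcal O\Big(h+\frac\varepsilon\mu\sqrt h+\Big(1+\frac\varepsilon\mu\Big)\log\frac G\tau\Big).
\]
\end{theorem}

\begin{proof}
Drop the index $k$. Let $\bA=\HH^2+\lambda^2\II$, and let $\pp^\star$ minimize $\mathcal M$. Apply Lemma~\ref{lem:ball} with $r=\mu\|\bg\|/(2\lambda^2)$, for which $Mr\le\mu/2$ and $\mu r\le\|\bg\|/2$. Taylor's theorem gives $\|\bg+\HH(\xx'-\xx)\|\le\|\bg\|-3\mu r/4$. Therefore
\[
\|\pp^\star\|_\bA^2=\mathcal M(\mathbf0)-\mathcal M(\pp^\star)\ge\Big(\frac32-\frac9{32}-\frac12\Big)\mu r\|\bg\|\ge\frac{\mu^2\|\bg\|^2}{3\lambda^2}.
\]
The inequality $\HH^2\preceq2\tH^2+2\varepsilon^2\II$, and the same with $\HH$ and $\tH$ exchanged, give $\bA\preceq\PP\preceq\chi\bA$. With exact products, $s$ Chebyshev iterations thus multiply the error in the $\bA$-norm by at most $2e^{-2s/\sqrt\chi}$ \cite{GV}. For our choice of $s$, this is below $1/4$. The differences add at most $\mu\|\bg\|/(8\lambda)\le\|\pp^\star\|_\bA/4$. Hence $\|\pp-\pp^\star\|_\bA\le\|\pp^\star\|_\bA/2$, and $\mathcal M(\pp)\le(1-\mu^2/(4\lambda^2))\|\bg\|^2$. The recursion follows from
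\[
\|\bg(\xx+\pp)\|\le\|\bg+\HH\pp\|+\frac M2\|\pp\|^2\le\frac{\|\bg\|^2+\mathcal M(\pp)}{2\|\bg\|}.
\]

While $2^{-i-1}G<\|\bg_k\|\le2^{-i}G$, the ratio $\lambda_k^2/\mu^2$ is within a factor two of $1+2^{-i}h$. There are $\mathcal O(1+2^{-i}h)$ such iterations, and each uses $\mathcal O(1+\varepsilon/\lambda_k)$ queries. Together they cost $\mathcal O\big(1+2^{-i}h+(\varepsilon/\mu)\sqrt{1+2^{-i}h}\big)$. Summing over $0\le i\le\log_2(G/\tau)$ completes the proof.
\end{proof}

\subsubsection{Lower Bound}
\begin{theorem}[Lower Bound for Randomized Algorithms]\label{thm:lower}
There are absolute constants $c,h_0>0$ such that, for $h\ge h_0$, $\varepsilon\ge0$ and $0<\tau\le G/2$,
\[
\mathcal N\ge c\Big(h+\frac\varepsilon\mu\sqrt h\Big).
\]
If $\varepsilon\ge4\mu$, then also $\mathcal N\ge c\,(\varepsilon/\mu)\log(G/\tau)$. Both bounds hold for $C^\infty$ functions with $\|\HH\|\le C\sqrt{MG}+\varepsilon$ everywhere.
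\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:hard} with $\theta=1/4$, and let $M_0$ be its bound on the third derivative. Let $T$ be the largest power of two with $M_0KT/\mu_0^2\le h$. Build \eqref{eq:f} with error parameter $\varepsilon\mu_0/\mu$. The substitution $f\mapsto s_1f(s_2\,\cdot)$ multiplies the parameters $G,\mu,\varepsilon,M$ by $s_1s_2$, $s_1s_2^2$, $s_1s_2^2$, $s_1s_2^3$, respectively. It therefore preserves $h$ and $\varepsilon/\mu$. Choose $s_1,s_2>0$ to obtain the prescribed $G$ and $\mu$. The Hessian of the resulting function is $M$-Lipschitz and obeys the stated bound. By Lemma~\ref{lem:chain},
\[
\mathcal N\ge T(2m+1)\ge T\max\Big\{1,\frac{\varepsilon\mu_0}{4K\mu\sqrt T}\Big\},
\]
which proves the first claim.

The second claim uses a quadratic of the classical kind \cite{Nem}. Put $\varrho=1-2\mu/\varepsilon\ge1/2$, and let $n$ be the largest integer with $G\varrho^{n-1}>\tau$. Then $n\ge(\varepsilon/(4\mu))\log(G/\tau)$. Define an $n\times n$ matrix by
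\[
(\DD_1\bxi)_1=\tfrac\varepsilon2\sqrt{1-\varrho^2}\,\xi_1,\qquad(\DD_1\bxi)_i=\tfrac\varepsilon2(\xi_i-\varrho\xi_{i-1})\quad(i\ge2).
\]
The entries of $(\DD_1^\top\DD_1)^{-1}$ are $4\varrho^{|i-l|}/(\varepsilon^2(1-\varrho^2))$, and its row sums are at most $\mu^{-2}$. So the singular values of $\DD_1$ lie in $[\mu,\varepsilon]$. Let $\uu$ and $\yy$ be blocks of $n$ slices each, with first entries $\xi_i$ and $y_i$, and take
\[
f=\ip{\yy,(\DD_1\otimes\II_N)\uu}-Gy_1,\qquad F=-Gy_1 .
\]
Both assumptions hold, and $\|\bg(\mathbf0)\|=G$. Mark the entries $y_1,\xi_1,\dots,y_n,\xi_n$ in this order. The last row $\vv^\top$ of $\DD_1^{-1}$ has $v_1=\varrho^{n-1}\|\vv\|$, so
\[
\|\bg\|\ge\|\DD_1\bxi-(G,0,\dots,0)\|\ge G\varrho^{n-1}-|\xi_n|/\|\vv\|.
\]
If $\|\bg\|\le\tau$, then $\|\uu\|\le2G/\mu$. For small $\eta$, this is incompatible with $|\xi_n|\le\eta\|\uu\|$. Hence $f$ is a $(\tau,\varepsilon)$-chain of length $2n$, and Lemma~\ref{lem:chain} applies.
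\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}.

\begin{remark}
For halving the gradient, the threshold on the Hessian error is $\sqrt{MG}=\mu\sqrt h$. It does not depend on $\mu$, and for large $h$ it far exceeds $\mu$. The proof of Theorem~\ref{thm:upper} also allows the error to vary with $k$. If it is at most $\lambda_k$, each iteration uses a bounded number of gradients.
\end{remark}

\begin{remark}
The function \eqref{eq:f} has stationary points, by Lemma~\ref{lem:ball}, and it is unbounded below along the $t$-axis. So it is not invex. At $(t,\mathbf0,\mathbf0)$ with $|t|\le1$, the unmarked coordinates of $\uu_J$ give the Hessian the eigenvalue $t/(30\ell_J)$. So $\HH^\dagger$ is unbounded.
\end{remark}

\subsection{Comparison with Newton-MR and Other Methods}
Suppose that $\|\HH\|\le L$ as well, and put $\kappa=L/\mu$. Under the regularity and perturbation assumptions of \cite{LR}, with $\nu=1$ and $\mu=\gamma$, Newton-MR halves the gradient in $\mathcal O(\kappa^2+h)$ iterations when $\varepsilon$ is a small multiple of $\mu$. The functions in Theorem~\ref{thm:lower} have $\kappa^2=\mathcal O(h)$ when $\varepsilon=0$. Thus no algorithm can guarantee $o(\kappa^2+h)$ queries uniformly over the PL class. We next show that the short steps on which the analysis of Newton-MR relies do not lower the complexity.

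\begin{corollary}[Optimality of Damped Inexact Newton Steps]\label{cor:newton}
Fix $\theta\in(0,1)$, and let $MG/\gamma^2$ be large in terms of $\theta$. Under Assumption~\ref{as:lip} and Condition~\ref{cond:newton}, with exact Hessians, halving the gradient takes $\Theta(MG/\gamma^2)$ queries, with constants depending on $\theta$. Damping the steps of Condition~\ref{cond:newton} attains this bound.
\end{corollary}

\begin{proof}
The shortest $\pp$ that meets the residual tolerance satisfies Condition~\ref{cond:newton}. For a step size $s\in(0,1]$,
\[
\|\bg(\xx+s\pp)\|\le\big(1-s(1-\sqrt\theta)\big)\|\bg\|+Ms^2\|\bg\|^2/(2\gamma^2).
\]
The choice $s=(1-\sqrt\theta)\gamma^2/(M\|\bg\|)$ decreases $\|\bg\|$ by at least $(1-\sqrt\theta)^2\gamma^2/(2M)$. For the lower bound, apply Proposition~\ref{prop:hard}(iv) with $\min\{\theta,1/4\}$ and $\varepsilon=0$, and rescale as in Theorem~\ref{thm:lower}.
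\end{proof}

At the other extreme, the theorems cover methods that use no Hessian at all.

\begin{corollary}[First-Order Methods]\label{cor:first}
Under Assumptions~\ref{as:lip} and~\ref{as:pl}, let $\|\HH\|\le L$, $h\ge h_0$, $\kappa\ge C\sqrt h$ and $\tau\le G/2$. Reaching $\|\bg\|\le\tau$ takes $\Theta\big(\kappa(\sqrt h+\log(G/\tau))\big)$ function and gradient evaluations.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\tH=\mathbf0$ and $\varepsilon=L$, and Theorem~\ref{thm:lower} with $\varepsilon=L/2$.
\end{proof}

Finally, all higher derivatives of \eqref{eq:f} are bounded, so the same function serves for higher-order methods.

\begin{corollary}[Higher-Order Methods]\label{cor:order}
Fix an integer $p\ge2$. Suppose that $\nabla^pf$ is $L_p$-Lipschitz, that Assumption~\ref{as:pl} holds, and that queries return exact derivatives up to order $p$. If $h_p=G(L_p/\mu^p)^{1/(p-1)}$ is large in terms of $p$, then halving the gradient takes $\Theta(h_p)$ queries, with constants depending on $p$.
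\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:ball} needs only Assumption~\ref{as:pl} and a continuous Hessian. Let $r=(\mu/(2L_p))^{1/(p-1)}$. On a ball of radius $r$, the Taylor polynomial of $\bg$ of degree $p-1$ has error at most $L_pr^p/p!\le\mu r/4$. While $\|\bg\|>G/2$, minimizing the norm of this polynomial over the ball therefore decreases $\|\bg\|$ by at least $\mu r/2$. This takes $\mathcal O(h_p)$ steps. Conversely, $h_p$ is invariant under rescaling, and Proposition~\ref{prop:hard} with $\varepsilon=0$ gives a chain of length at least $T$ with $h_p\le C_pT$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We determined, up to constant factors, the dimension-free complexity of halving the gradient at every level of Hessian error, for Lipschitz Hessians, a PL inequality on \eqref{eq:aux}, and large $h$. The characterization extends to every tolerance when $\varepsilon\ge4\mu$. On this class, a gradient field with exact Hessians requires the same order of queries as a general nonlinear system, and Hessian accuracy beyond $\sqrt{MG}$ gains only a constant factor in halving the gradient. The results count oracle queries in exact arithmetic, and do not address the cost of applying the preconditioner or the effect of gradient noise on the finite differences.

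\end{document}
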